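\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\on}{\mathrm{on}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Takine's Mean Waiting Time Formulae}}

\medskip

{\Large\textbf{for Priority Queues with Geometric Idle Periods}}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
This paper treats a stationary discrete-time single-server priority
queue with $K$ independent batch Markovian arrival streams. Each
stream has geometric idle periods and brings one or more customers in
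every active slot. Takine (2026) found the mean waiting time of each
class under preemptive-resume and under nonpreemptive priority. We
give a short, self-contained proof of both formulae that uses neither
transforms nor matrices. When every stream is followed up to its next
idle slot, the unfinished work turns into a process whose drift is
constant away from zero. One second-moment identity for this process
gives the nonpreemptive formula, and the preemptive-resume formula is
a special case of it.

\bigskip

\noindent
\textbf{Keywords}

\noindent
discrete-time priority queue, on-off arrival streams, mean waiting
time, conservation law, second-moment identity

\section{Introduction}

For Poisson arrivals, the mean waiting times in a priority queue have
had an elementary derivation since Cobham \cite{Cobh54}. Closed forms
are much rarer when arrivals are correlated. For queues without
priorities they are known if the sources are independent, have
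memoryless idle periods, and keep the server busy while active. See
Viterbi \cite{Vite86}, Neuts \cite{Neut90}, Dupuis and Hajek
\cite{Dupu94}, and Takine \cite{Taki03}. Recently Takine
\cite[Theorems 15 and 18]{Taki26} obtained the mean waiting times for
$K$ batch Markovian sources of this kind, with general service times,
under preemptive-resume and nonpreemptive priority.

The proof in \cite{Taki26}, which is the only one we know, has three
stages. The first imports from earlier work the mean unfinished work
in a Markov chain of M/G/1 type, together with derivatives of a
Perron--Frobenius eigenvalue and eigenvector. The second treats
preemptive-resume priority through busy cycles, service completion
times, and the remaining time of an interrupted service. The third
passes to nonpreemptive priority through an auxiliary mixed discipline
and conditional PASTA.

Our purpose is to prove the same two theorems, under the same
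assumptions, without any of these stages. We take the work of classes
1 to $k$, together with the rest of any lower-class service already
under way. To it we add the centered work that each of these $k$
streams will bring up to its next idle slot. The sum has constant
drift whenever it is nonzero, so its mean is determined by the second
moment of a single increment. This yields a conservation law for
classes 1 to $k$, and the difference of two consecutive laws is the
nonpreemptive formula. Deleting the lower classes then gives the
preemptive-resume formula.

The tools have well-known origins. Balancing the square of a
stationary process is Kingman's method \cite{King62}. Adding a
stationary correction to obtain martingale differences goes back to
Gordin \cite{Gord69}. Such corrections are applied to Markov-modulated
queues in \cite{Fali99,Gros24}, and a correction by the residual
interarrival time is used in \cite{Hong23}. Regarding lower-class
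services as server vacations is classical \cite{Kell88}. Two ideas
come from \cite{Taki26} itself: our $V_n$ is a variant of the quantity
$U_{k+}^{\dag}$ used there, and it is noted there that the lowest
class waits equally long under both disciplines. The formulae are not
new. Our contribution is the choice of a corrected process that
vanishes whenever a vacation begins. The boundary term that such
arguments usually leave (see \cite[Theorem 3.1]{Gros24}) is then
absent.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:law}
proves the conservation law. Sections~\ref{sec:NP} and \ref{sec:PR}
deduce the two formulae when the second moments in them are finite.
Section~\ref{sec:special} specializes them to i.i.d.\ arrivals and
shows that they also hold, with both sides infinite, when one of these
moments is infinite.

The notation follows \cite{Taki26}. If $F$ is a nonnegative integer
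random variable with finite positive mean, $\tilde{F}$ has the law
$\Pr(\tilde{F}=j)=\Pr(F>j)/\E[F]$ ($j \geq 0$), so that
$\E[F(F-1)] = 2\E[F]\E[\tilde{F}]$. Empty sums are zero.

\section{Model}\label{sec:model}

Slots are indexed by $n \in \mathbb{Z}$ and classes by $k \in \K =
\{1,\ldots,K\}$. Stream $k$ is driven by a stationary irreducible
Markov chain $\{S_{k,n}\}$ on $\{0,1,\ldots,M_k\}$, where $M_k \geq
1$. It brings $A_{k,n}$ customers of class $k$ in slot $n$.

\begin{assumption}\label{as:1}
Given the chain $\{S_{k,n}\}$, the $A_{k,n}$ are independent, and the
law of $A_{k,n}$ is determined by $(S_{k,n-1},S_{k,n})$.
\end{assumption}

\begin{assumption}\label{as:2}
$A_{k,n}=0$ if and only if $S_{k,n}=0$.
\end{assumption}

The stream is called idle in state 0 and active otherwise. Class $k$
service times are i.i.d.\ copies of a positive integer random variable
$H_k$ and are independent of the arrivals. The $K$ streams, with their
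service times, are mutually independent. Let $B_{k,n}$ be the total
service time of the class $k$ customers arriving in slot $n$, and put
\[
\lambda_k = \E[A_{k,0}], \qquad
\rho_k = \E[B_{k,0}] = \lambda_k \E[H_k], \qquad
\rho_k^+ = \sum_{\ell \leq k} \rho_\ell, \qquad
\rho = \rho_K^+ .
\]
The buffer is infinite, and the server does one unit of work in every
slot in which work is present. A service may begin in the slot of
arrival. Thus the unfinished work in slot $n$ satisfies $X_n =
\max(X_{n-1}-1,0)+B_n$, where $B_n = \sum_k B_{k,n}$.

\begin{assumption}\label{as:3}
$\rho<1$, and the queue is stationary.
\end{assumption}

As usual \cite{Loyn62}, this means that $X_n = \max_{m \leq n}
\{B_m+\cdots+B_n-(n-m)\}$. The queue is then empty in infinitely many
past and future slots.

Whenever the server starts a service, it takes a customer of the
smallest class index present. Under nonpreemptive priority (NP) the
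service runs to its end. Under preemptive-resume priority (PR) it is
suspended while a class of smaller index is present. Within a class,
services do not interrupt one another, and their order is arbitrary
but independent of the service times. The waiting time $W_k$ of a
class $k$ customer is the number of slots from its arrival to the
start of its service.

We use Little's law in its general form (cf.\ \cite{Brum71}). If class
$k$ customers pay nonnegative charges according to a time-invariant
rule, then
\begin{equation}
\E[\text{amount paid in slot } 0]
= \lambda_k \E[\text{total amount paid by one customer}].
\label{eq:little}
\end{equation}
Indeed, if $c(m,n)$ is the amount paid in slot $n$ by the arrivals of
slot $m$, then $\sum_m \E[c(m,0)] = \sum_n \E[c(0,n)]$ by
stationarity. For example, $\Pr(X_0>0)=\rho$, and the mean number of
waiting class $k$ customers is $\lambda_k\E[W_k]$. The law of this
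number is the same for every admissible order within the classes,
because each service time may be drawn when the service starts. We
therefore assume first-come, first-served order within each class. The
state of the queue in slot $n$ is then a function of the arrivals up
to slot $n$ and their service times.

Let $C_k$ be the length of an active period of stream $k$, and
$\Lambda_k$ the number of customers it brings. Let $\pi_k^{[\on]} =
\Pr(S_{k,0} \neq 0)$, and let $\nu_k = \Pr(S_{k,0}=0,\, S_{k,1} \neq
0)$ be the rate of active periods. The argument for (\ref{eq:little}),
applied to active periods, gives
\begin{equation}
\nu_k \E[C_k] = \pi_k^{[\on]}, \qquad
\nu_k \E[\Lambda_k] = \lambda_k .
\label{eq:nu}
\end{equation}
It also shows that, given $S_{k,0} \neq 0$, the number of slots left
in the active period after slot 0 is distributed as $\tilde{C}_k$. We
write $\Lambda_k(\tilde{C}_k)$ for the number of arrivals in those
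slots. The results are expressed through
\begin{align}
\beta_k &= \E[H_k] \left( \E[\tilde{\Lambda}_k]
- \pi_k^{[\on]} \frac{\E[C_k\Lambda_k]}{\E[C_k]} \right)
+ \rho_k \pi_k^{[\on]} \big(1+\E[\tilde{C}_k]\big),
\label{eq:beta}
\\
\eta_k &= \pi_k^{[\on]} \left( 1+\E[\tilde{C}_k]
- \frac{\E[\Lambda_k(\tilde{C}_k)]}{\lambda_k} \right),
\label{eq:eta}
\end{align}
and the partial sums
\[
h_k = \sum_{\ell \leq k} \rho_\ell \E[\tilde{H}_\ell],
\qquad
b_k = \sum_{\ell \leq k} \rho_\ell (\rho_{\ell-1}^+ + \beta_\ell).
\]
Since the chain is finite, $C_k$ has a geometrically bounded tail, and
the conditional means of $A_{k,n}$ given the chain are bounded. Hence
the only expectations here that can be infinite are $\E[\tilde{H}_k]$
and $\E[\tilde{\Lambda}_k]$.

\section{Conservation law}\label{sec:law}

\subsection{A second-moment identity}

The first lemma is what one gets by expanding $\E[Z_1^2]=\E[Z_0^2]$,
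as in \cite{King62}. We truncate in the proof, so that neither
$\E[Z_0^2]$ nor $\E[Z_0]$ has to be known to be finite.

\begin{lemma}\label{lem:square}
Let $Z_0$ and $Z_1$ be real random variables with the same law, and
suppose that $\min(Z_0,0)$ and $\Delta = Z_1-Z_0$ are integrable. If
$\E[\Delta \mid Z_0] = -c$ on $\{Z_0 \neq 0\}$ for a constant $c>0$,
then
\[
2c\,\E[Z_0] = \E[\Delta^2].
\]
\end{lemma}

\begin{proof}
Let $\psi_N(x) = \max(-N,\min(x,N))$. Equality of the laws gives
$\Pr(Z_0 \leq x < Z_1) = \Pr(Z_1 \leq x < Z_0)$ for every $x$.
Multiply by $\psi_N(x)$ and integrate over $x$. Since $\Delta$ is
integrable, Fubini's theorem gives $\E[\int_{Z_0}^{Z_1} \psi_N(x)\,dx]
= 0$. As $\psi_N(0)=0$, we obtain
\[
c\,\E[\psi_N(Z_0)] = -\E[\psi_N(Z_0)\Delta]
= \E\left[ \int_{Z_0}^{Z_1} \big(\psi_N(x)-\psi_N(Z_0)\big)\,dx \right].
\]
The last integral is nonnegative and increases to $\Delta^2/2$ as $N
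\to \infty$. Monotone convergence, applied to this integral and to the
positive and negative parts of $\psi_N(Z_0)$, completes the proof.
\end{proof}

\subsection{Following a stream to its next idle slot}

For $k \in \K$, define
\[
\tau_{k,n} = \min\{m \geq n;\ S_{k,m}=0\}, \qquad
Y_{k,n} = \sum_{m=n+1}^{\tau_{k,n}} (B_{k,m}-\rho_k),
\]
and
\begin{equation}
D_k = B_{k,1}-\rho_k+Y_{k,1}-Y_{k,0}
= \sum_{m=\tau_{k,0}+1}^{\tau_{k,1}} (B_{k,m}-\rho_k).
\label{eq:D}
\end{equation}
The sequence $\{Y_{k,n}\}$ is stationary and integrable, and
$Y_{k,n}=0$ when stream $k$ is idle in slot $n$. Let $\F_k$ be the
$\sigma$-field generated by the states, arrivals, and service times of
stream $k$ up to slot $\tau_{k,0}$.

\begin{lemma}\label{lem:stream}
If $\E[H_k^2]$ and $\E[\Lambda_k^2]$ are finite, then
\[
\E[Y_{k,0}] = -\rho_k\eta_k, \qquad
\E[D_k \mid \F_k] = 0, \qquad
\E[D_k^2] = \rho_k(1-\rho_k) + 2\rho_k\big(\E[\tilde{H}_k]+\beta_k\big).
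\]
\end{lemma}

\begin{proof}
Given $S_{k,0} \neq 0$, the sum $Y_{k,0}$ covers $1+\tilde{C}_k$
slots, in which $\Lambda_k(\tilde{C}_k)$ customers arrive. This gives
the first formula.

If $S_{k,0} \neq 0$, then $\tau_{k,1}=\tau_{k,0}$ and $D_k=0$. If
$S_{k,0}=0$, then $\tau_{k,0}=0$ and the stream starts afresh, by the
Markov property. Hence $\E[D_k \mid \F_k]$ is a constant multiple of
the indicator of $\{S_{k,0}=0\}$. The constant is zero, because
$\E[D_k]=0$ by (\ref{eq:D}) and stationarity.

With probability $\nu_k$, an active period begins in slot 1, and then
$D_k = G_k-\rho_k(C_k+1)$, where $G_k$ is the total service time of
its $\Lambda_k$ customers. With probability $1-\pi_k^{[\on]}-\nu_k$,
slots 0 and 1 are both idle, and then $D_k=-\rho_k$. Therefore
\[
\E[D_k^2] = \nu_k\E[G_k^2] - 2\rho_k\nu_k\E[G_k(C_k+1)]
+ \rho_k^2 \big( 1-\pi_k^{[\on]} + \nu_k\E[C_k(C_k+2)] \big).
\]
By (\ref{eq:nu}),
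\begin{align*}
\nu_k\E[G_k^2]
&= \lambda_k\E[H_k^2] + \nu_k\E[\Lambda_k(\Lambda_k-1)]\E[H_k]^2
= \rho_k\big(1+2\E[\tilde{H}_k]+2\E[H_k]\E[\tilde{\Lambda}_k]\big),
\\
\nu_k\E[G_k(C_k+1)]
&= \rho_k + \E[H_k]\,\pi_k^{[\on]}\,\E[C_k\Lambda_k]/\E[C_k],
\\
\nu_k\E[C_k(C_k+2)]
&= \pi_k^{[\on]}\big(3+2\E[\tilde{C}_k]\big).
\end{align*}
Substituting these values gives the third formula.
\end{proof}

\subsection{The conservation law for classes 1 to $k$}

\begin{theorem}\label{thm:law}
Let Assumptions~\ref{as:1} to \ref{as:3} hold, let $k \in \K$, and
suppose that
\begin{equation}
\E[H_\ell^2]<\infty \quad (\ell \in \K), \qquad
\E[\Lambda_\ell^2]<\infty \quad (\ell \leq k).
\label{eq:moments}
\end{equation}
Then, under nonpreemptive priority,
\begin{equation}
h_K + \sum_{\ell \leq k} \rho_\ell \big( \E[W_\ell^{\NP}]-\eta_\ell \big)
= \frac{h_K+b_k}{1-\rho_k^+}.
\label{eq:law}
\end{equation}
\end{theorem}

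\begin{proof}
Call classes $1,\ldots,k$ high and the others low, and write
$r=\rho_k^+$. Let $V_n$ be the unfinished high work in slot $n$, plus
the remaining time of a low service begun \emph{before} slot $n$, if
there is one. Define
\[
J_n = \begin{cases}
1 & \text{if the queue is empty in slot } n,\\
H & \text{if a low service of length $H$ begins in slot } n,\\
0 & \text{otherwise.}
\end{cases}
\]
The first two cases together make up the event $\{V_n=0\}$, and in all
three cases
\[
V_{n+1} = V_n+J_n-1+\sum_{\ell \leq k} B_{\ell,n+1}.
\]
By (\ref{eq:D}), the stationary process $Z_n = V_n+\sum_{\ell \leq k}
Y_{\ell,n}$ therefore has the increment
\begin{equation}
\Delta = Z_1-Z_0 = J_0-(1-r)+\sum_{\ell \leq k} D_\ell .
\label{eq:Delta}
\end{equation}

If $J_0>0$, then $V_0=0$, so no high customer has arrived in slot 0.
By Assumption~\ref{as:2}, every high stream is then idle, and $Z_0=0$.
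In other words, $J_0=0$ on $\{Z_0 \neq 0\}$. Both $Z_0$ and $J_0$ are
measurable with respect to $\F = \sigma(\F_1,\ldots,\F_K)$. Moreover,
$\E[D_\ell \mid \F]=0$ for $\ell \leq k$, by Lemma~\ref{lem:stream}
and the independence of the streams. Hence $\E[\Delta \mid Z_0] =
-(1-r)$ on $\{Z_0 \neq 0\}$. It remains to evaluate the two sides of
the identity in Lemma~\ref{lem:square}.

From $\Pr(X_0=0)=1-\rho$ and (\ref{eq:little}),
\[
\E[J_0] = 1-\rho+\sum_{\ell>k}\rho_\ell = 1-r, \qquad
\E[J_0(J_0-1)] = \sum_{\ell>k}\lambda_\ell\E[H_\ell(H_\ell-1)]
= 2(h_K-h_k).
\]
The $D_\ell$ are mutually independent, and they are uncorrelated with
$J_0$ because $\E[D_\ell \mid \F]=0$. Thus (\ref{eq:Delta}) and
Lemma~\ref{lem:stream} give
\begin{align}
\E[\Delta^2]
&= \Var[J_0]+\sum_{\ell \leq k}\E[D_\ell^2]
= r(1-r)+2h_K+\sum_{\ell \leq k}\rho_\ell(1-\rho_\ell+2\beta_\ell)
\nonumber
\\
&= 2r(1-r)+2(h_K+b_k),
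\label{eq:Delta2}
\end{align}
where the last step uses $r^2 = \sum_{\ell \leq k}
\rho_\ell(\rho_\ell+2\rho_{\ell-1}^+)$.

Summed over all slots, a high customer with waiting time $W$ and
service time $H$ contributes $HW+H(H+1)/2$ to $\{V_n\}$, and a low
customer contributes $H(H-1)/2$. Here $W$ and $H$ are independent,
since a service time affects no decision of the server before that
service begins. By (\ref{eq:little}), $\E[V_0] = r+h_K+\sum_{\ell \leq
k}\rho_\ell\E[W_\ell^{\NP}]$, and so Lemma~\ref{lem:stream} gives
\begin{equation}
\E[Z_0] = r+h_K
+\sum_{\ell \leq k}\rho_\ell\big(\E[W_\ell^{\NP}]-\eta_\ell\big).
\label{eq:EZ}
\end{equation}

Finally, $\Delta$ is integrable, and $Z_0$ is bounded below by the
integrable variable $\sum_{\ell \leq k} Y_{\ell,0}$.
Lemma~\ref{lem:square} therefore gives $2(1-r)\E[Z_0]=\E[\Delta^2]$.
By (\ref{eq:Delta2}) and (\ref{eq:EZ}), this is (\ref{eq:law}).
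\end{proof}

\begin{remark}
For $k=K$ we have $V_n=X_n$, and the proof makes no use of priorities.
In this case (\ref{eq:law}) is the conservation law of \cite[Theorem
7]{Taki26}.
\end{remark}

\section{The nonpreemptive priority queue}\label{sec:NP}

\begin{theorem}\label{thm:NP}
Under Assumptions~\ref{as:1} to \ref{as:3} and (\ref{eq:moments}), the
mean waiting time of class $k$ under nonpreemptive priority is
\begin{equation}
\E[W_k^{\NP}]
= \frac{h_K+b_k}{(1-\rho_k^+)(1-\rho_{k-1}^+)}
+ \frac{\rho_{k-1}^+ + \beta_k}{1-\rho_{k-1}^+} + \eta_k .
\label{eq:NP}
\end{equation}
\end{theorem}

\begin{proof}
Equation (\ref{eq:law}) holds trivially for $k=0$. Subtracting its
instance for $k-1$ from that for $k$, we get
\[
\rho_k\big(\E[W_k^{\NP}]-\eta_k\big)
= \frac{\rho_k(h_K+b_k)}{(1-\rho_k^+)(1-\rho_{k-1}^+)}
+ \frac{b_k-b_{k-1}}{1-\rho_{k-1}^+}.
\]
Now use $b_k-b_{k-1} = \rho_k(\rho_{k-1}^+ + \beta_k)$ and divide by
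$\rho_k>0$.
\end{proof}

\section{The preemptive-resume priority queue}\label{sec:PR}

\begin{theorem}\label{thm:PR}
Let Assumptions~\ref{as:1} to \ref{as:3} hold, and let $\E[H_\ell^2]$
and $\E[\Lambda_\ell^2]$ be finite for $\ell \leq k$. Then the mean
waiting time of class $k$ under preemptive-resume priority is
\begin{equation}
\E[W_k^{\PR}]
= \frac{h_k+b_k}{(1-\rho_k^+)(1-\rho_{k-1}^+)}
+ \frac{\rho_{k-1}^+ + \beta_k}{1-\rho_{k-1}^+} + \eta_k .
\label{eq:PR}
\end{equation}
\end{theorem}

\begin{proof}
Under PR, classes $k+1,\ldots,K$ have no effect on class $k$, so we
delete them. Run PR and NP on the same input from the remaining
classes, and tag a class $k$ customer who arrives in slot $n$. Under
both disciplines, the work ahead of it on arrival is $X_n$ minus the
service times of the customer itself and of those behind it in its
batch. Under both, this amount falls by one per slot and grows by the
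new work of classes $1,\ldots,k-1$, and the tagged service starts in
the first slot in which the amount is zero. The two waiting times are
therefore equal, and (\ref{eq:PR}) is (\ref{eq:NP}) with $K=k$.
\end{proof}

\begin{remark}
We have
\[
b_k = \frac{1}{2}\sum_{\ell \leq k}\rho_\ell(\rho_k^+-\rho_\ell)
+ \sum_{\ell \leq k}\rho_\ell\beta_\ell .
\]
Inserting this, (\ref{eq:beta}), and (\ref{eq:eta}) into (\ref{eq:PR})
gives the six terms of \cite[Theorem 15]{Taki26}. Comparing
(\ref{eq:NP}) with (\ref{eq:PR}) gives
\[
\E[W_k^{\NP}] = \E[W_k^{\PR}]
+ \frac{\sum_{\ell>k}\rho_\ell\E[\tilde{H}_\ell]}
{(1-\rho_k^+)(1-\rho_{k-1}^+)},
\]
which is \cite[Theorem 18]{Taki26}.
\end{remark}

\section{Special cases}\label{sec:special}

\subsection{Streams without correlation}

Let the $A_{k,n}$ be i.i.d.\ copies of $A_k$, with $S_{k,n} =
\min(A_{k,n},1)$. Wald's identities give $\E[Y_{k,0}]=0$ and
\[
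\E[D_k^2] = \Pr(A_k=0)\,\E[\tau_{k,1}]\,\Var[B_{k,1}] = \Var[B_{k,1}].
\]
Comparison with Lemma~\ref{lem:stream} shows that $\eta_k=0$ and
$\beta_k = \E[H_k]\E[\tilde{A}_k]$. With these values, (\ref{eq:NP})
and (\ref{eq:PR}) become the classical formulae recalled in
\cite[Section 6.2]{Taki26}.

\subsection{Infinite second moments}

The derivation in \cite{Taki26} tacitly takes the second moments to be
finite. For completeness, we show that (\ref{eq:NP}) and (\ref{eq:PR})
hold under Assumptions~\ref{as:1} to \ref{as:3} alone. The coupling in
the proof of Theorem~\ref{thm:PR} uses no second moments, so it is
enough to treat (\ref{eq:NP}). If (\ref{eq:moments}) fails, the
right-hand side of (\ref{eq:NP}) is $+\infty$, and we must show that
$\E[W_k^{\NP}]=\infty$.

If $\E[H_\ell^2]=\infty$ for some $\ell \in \K$, let $T$ be the length
of the service that begins in slot 0 (zero if none does), and mark the
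$T$ slots of that service. Otherwise $\E[\Lambda_\ell^2]=\infty$ for
some $\ell \leq k$. In that case let $T=A_{\ell,0}$, and mark the $T$
slots in which these customers begin service. In both cases
$\E[T^2]=\infty$. This follows from (\ref{eq:little}) in the first
case, and in the second from
\[
\E[\Lambda_\ell^2] \leq \E[C_\ell^2]
\max_{i,j} \E[A_{\ell,1}^2 \mid S_{\ell,0}=i,\ S_{\ell,1}=j],
\]
where the maximum is over the transitions of positive probability.

In the $(j+1)$th marked slot, all class $k$ customers who arrived in
slots $1,\ldots,j$ are still waiting. Different services, or different
batches, mark different slots. The argument for (\ref{eq:little})
therefore gives
\[
\lambda_k\E[W_k^{\NP}]
\geq \E\bigg[ \sum_{j=1}^{T-1} (A_{k,1}+\cdots+A_{k,j}) \bigg].
\]
The history up to slot 0 determines $T$. Given this history,
$A_{k,1}+\cdots+A_{k,j}$ has mean at least $\lambda_k j/2$ for all $j$
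beyond a fixed constant, because the chain $\{S_{k,n}\}$ is finite and
irreducible. Since $\E[T^2]=\infty$, the lower bound is infinite.

\begin{thebibliography}{99}

\bibitem{Brum71}
S. L. Brumelle, On the relation between customer and time averages in
queues, \textit{Journal of Applied Probability} 8 (1971), 508--520.

\bibitem{Cobh54}
A. Cobham, Priority assignment in waiting line problems,
\textit{Operations Research} 2 (1954), 70--76.

\bibitem{Dupu94}
H. Dupuis and B. Hajek, Simple formulas for multiplexing delay for
independent regenerative sources, \textit{Queueing Systems} 16 (1994),
doi:10.1007/BF01158956.

\bibitem{Fali99}
G. Falin and A. Falin, Heavy traffic analysis of M/G/1 type queueing
systems with Markov-modulated arrivals, \textit{TOP} 7 (1999),
279--291.

\bibitem{Gord69}
M. I. Gordin, The central limit theorem for stationary processes,
\textit{Soviet Mathematics Doklady} 10 (1969), 1174--1176.

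\bibitem{Gros24}
I. Grosof, Y. Hong, and M. Harchol-Balter, Analysis of Markovian
arrivals and service with applications to intermittent overload,
arXiv:2405.04102 (2024).

\bibitem{Hong23}
Y. Hong and Z. Scully, Performance of the Gittins policy in the G/G/1
and G/G/$k$, with and without setup times, arXiv:2304.13231 (2023).

\bibitem{Kell88}
O. Kella and U. Yechiali, Priorities in M/G/1 queue with server
vacations, \textit{Naval Research Logistics} 35 (1988), 23--34.

\bibitem{King62}
J. F. C. Kingman, Some inequalities for the queue GI/G/1,
\textit{Biometrika} 49 (1962), 315--324.

\bibitem{Loyn62}
R. M. Loynes, The stability of a queue with non-independent
inter-arrival and service times, \textit{Proceedings of the Cambridge
Philosophical Society} 58 (1962), 497--520.

\bibitem{Neut90}
M. F. Neuts, On Viterbi's formula for the mean delay in a queue of
data packets, \textit{Stochastic Models} 6 (1990), 87--98.

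\bibitem{Taki03}
T. Takine, Mean buffer contents in discrete-time single-server queues
with heterogeneous Markovian sources, Technical Report 2003-004,
Department of Applied Mathematics and Physics, Kyoto University
(2003).

\bibitem{Taki26}
T. Takine, Mean waiting times in discrete-time priority queues with
geometrically distributed idle periods, arXiv:2604.23572 (2026).

\bibitem{Vite86}
A. M. Viterbi, Approximate analysis of time-synchronous packet
networks, \textit{IEEE Journal on Selected Areas in Communications} 4
(1986), 879--890.

\end{thebibliography}

\end{document}
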